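# On nonconvex problems that become convex in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine which consistent minimization and feasibility problems on a compact domain become convex for some Hadamard metric after finitely many slack variables are added. We treat semialgebraic problems with at most one objective and piecewise linear problems with finitely many objectives, in both cases with finitely many constraint sets. Consistency means that some point of all the constraint sets minimizes every objective over the domain. The criterion is topological: the domain and all intersections of constraint sets must be contractible, and there must be no spurious critical point in the sense of Morse theory. No smoothness, nondegeneracy or uniqueness of solutions is assumed. As an application, we characterize, up to slack variables, the finite families of compact semialgebraic sets with a common point that are zero sets of monotone operators satisfying the range condition. Two examples show that slack variables and singular metrics are both needed.

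**Keywords** Hidden convexity · $CAT(0)$ space · Monotone operator · Collapsibility

**Mathematics Subject Classification (2020)** 90C26 · 53C23 · 47H05 · 57Q10

## 1 Introduction

A principal reason for studying convex functions and monotone operators on Hadamard spaces is that a problem which is not convex in the linear sense may be convex for another metric. Da Cruz Neto et al. [10] developed this idea for Riemannian metrics (see also [16]). The proximal point algorithm is now available in every Hadamard space [3], and so is a theory of monotone operators [14, 15]. Eskandani and Raeisi [12] proved that an iteration built from products of resolvents converges strongly to a common zero of finitely many such operators. They applied it to two polynomials with a common minimizer, one of them a nonconvex Rosenbrock function, by exhibiting a Hadamard metric for which both are convex. That metric is the pull-back of the Euclidean one under $(x_1,x_2)\mapsto(x_1,x_1^2-x_2)$, so their example makes no use of curvature. It leaves open the question on which the reach of the method depends: for which problems does a suitable Hadamard metric exist?

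The closest earlier results are of two kinds. The first concern one smooth function. Subject to a restriction on the dimension, a proper smooth function on $\mathbb R^n$ whose only critical point is its minimizer can be straightened by a homeomorphism [13]. Very recently, Boumal, Criscitiello and Rebjock [6] showed that a smooth, globally Polyak–Łojasiewicz function on a contractible complete manifold is convex for some complete Riemannian metric. Such a function becomes a convex quadratic after one variable is added and coordinates are changed. Their hypothesis is sufficient but not necessary, and it forces the minimizers to form a smooth manifold. The second kind concerns the space alone. Adiprasito and Funar [2] proved that every collapsible polyhedron carries a Hadamard metric (see also [1]). By a theorem of Dierker [11], so does the product of a contractible polyhedron with a cube of large dimension. This settles the case of our question in which there is no objective and no constraint.

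In this paper, we give a necessary and sufficient condition, up to slack variables, for consistent problems on compact domains. The data are either semialgebraic, with at most one objective, or piecewise linear, with any finite number of objectives. Finitely many constraint sets are allowed in both cases. Theorem 3.6 says that a suitable Hadamard metric exists if and only if the domain and all intersections of constraint sets are contractible and there is no spurious critical point. For a single continuous semialgebraic function $f$ on a compact semialgebraic set $X$, consistency is automatic. The condition then says that $X$ is contractible and that $\{f<f(x)\}$ is contractible near every point $x$ that is not a global minimizer. For such a function on a subset of the plane, no slack variable is needed. We apply the theorem to polynomial optimization and to the zero point problem of monotone operators, and we end with two examples.

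## 2 Preliminaries and lemmas

For Hadamard spaces we refer to [3, 7]. If $m$ is the midpoint of $x$ and $y$ in such a space, then

$$d^2(m,z)\le \tfrac12d^2(x,z)+\tfrac12d^2(y,z)-\tfrac14d^2(x,y),\tag{1}$$

and the midpoints of $[z,x]$ and $[z,y]$ are at most $\frac12 d(x,y)$ apart. Balls are convex, and nonempty convex sets are contractible. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $d(\cdot,C)$ is convex. Finite products of Hadamard spaces are Hadamard spaces. By Reshetnyak's theorem [7, II.11.1], so is the space obtained by gluing two of them along isometric closed convex subsets.

A function $g$ satisfies the *midpoint test* at $z$ if, for every unit speed geodesic $\gamma$ defined near $0$ with $\gamma(0)=z$,

$$g(\gamma(\rho))+g(\gamma(-\rho))\ge 2g(z)\quad\text{for all small }\rho>0.$$

A continuous function that satisfies this test at every point is convex.

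We write $[N]=\{1,\dots,N\}$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors, strict or not, are meant in every coordinate. For $u\in\mathbb R^k_+$ we put $|u|=u_1+\dots+u_k$, and $\Delta^k=\{u\in\mathbb R^k_+:|u|\le1\}$.

**Definition 2.1** A *problem* consists of a compact set $X\subset\mathbb R^n$, continuous *objectives* $f_1,\dots,f_p$ on $X$, normalized so that $\min_X f_i=0$, and closed *constraint sets* $Z_{p+1},\dots,Z_N\subset X$. Here $0\le p\le N$. Put $Z_i=f_i^{-1}(0)$ for $i\le p$, and $Z_I=\bigcap_{i\in I}Z_i$ for $I\subset[N]$, with $Z_\emptyset=X$.

The points of $Z_{[N]}$ are the *solutions*, and the problem is *consistent* if it has one. It is *Hadamard convex* if the topology of $X$ is induced by a Hadamard metric for which all the objectives and constraint sets are convex.

**Definition 2.2** Fix a positive number $M$ larger than all values of the objectives. Given $m\ge0$ and sets $R_1,\dots,R_N\subset[m]$, the associated *slack extension* is the problem

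$$
\begin{aligned}
\tilde f_i(x,u)&=f_i(x)+\sum_{r\in R_i}u_r\qquad(i\le p),\\
\tilde X&=\{(x,u)\in X\times[0,M]^m:\ \tilde f_i(x,u)\le M\text{ for }i\le p\},\\
\tilde Z_i&=\{(x,u)\in\tilde X:\ x\in Z_i,\ u_r=0\text{ for }r\in R_i\}\qquad(i\le N).
\end{aligned}
$$

The *type* of the variable $u_r$ is the set $\{i:r\in R_i\}$, which may be empty.

The original problem is the part $u=0$ of its extension. The projection $\pi(x,u)=x$ is a homotopy equivalence, increases no objective, and maps the solutions of the extension onto those of the original problem.

**Definition 2.3** A set $D\subset X$ is *contractible at* $x$ if $x\in\overline D$ and every neighborhood $U$ of $x$ contains a neighborhood $V$ of $x$ such that the inclusion $V\cap D\to U\cap D$ is homotopic to a constant.

A point $x$ is a *spurious critical point* of a problem if there are $I\subset[N]$ and a nonempty $J\subset[p]$ such that $x\in Z_I$, $f_j(x)>0$ for all $j\in J$, and the set

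$$D_{I,J}(x)=\{z\in Z_I:\ f_j(z)<f_j(x)\text{ for all }j\in J\}$$

is not contractible at $x$.

For one objective and no constraint, this concerns only the set $\{f<f(x)\}$ at points that are not global minimizers. It is then the descending link condition of piecewise linear Morse theory [4]. Non-global local minimizers and nondegenerate interior saddle points are spurious critical points. The inflection point of $x^3+1$ on $[-1,1]$ is not.

For piecewise linear (PL) topology we refer to [17, 19]. Polyhedra are compact, $*$ denotes the join, and the boundary of a point is empty. The tangent cone of a polyhedron $A$ at $a$ is

$$\operatorname{Tan}_aA=\{\xi:a+\varepsilon\xi\in A\text{ for all small }\varepsilon>0\},$$

and $G'(a;\xi)$ is the directional derivative of a PL map $G$. For PL data, $D_{I,J}(x)$ coincides near $x$ with a translate of the cone

$$\{\xi\in\operatorname{Tan}_xZ_I:\ f_j'(x;\xi)<0\text{ for }j\in J\}.\tag{2}$$

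Hence it is contractible at $x$ exactly when this cone is contractible. Contractible sets are understood to be nonempty. We also use the following standard fact: a finite union of contractible subcomplexes, all of whose intersections are contractible, is contractible.

**Theorem 2.4** [9, Theorem 4.5] *Let $X$ be a compact semialgebraic set, $f$ a continuous semialgebraic function on $X$, and $Z_1,\dots,Z_N$ closed semialgebraic subsets. There is a homeomorphism from a finite simplicial complex onto $X$ under which $f$ becomes affine on each simplex and each $Z_i$ becomes a subcomplex.*

An *elementary collapse* passes from a polyhedron $Y\cup\sigma$ to a polyhedron $Y$, where $\sigma=v*\tau$ is a simplex, $v$ is a vertex, and $Y\cap\sigma=v*\partial\tau$. We write $W\searrow Y$ for a finite sequence of elementary collapses, and call $W$ *collapsible* if it collapses to a point. This relation is preserved by PL homeomorphisms and by taking the product with a polyhedron. If $W\searrow Y$, every triangulation of the pair has a subdivision that collapses simplicially [19, Chapter 3].

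We shall use the following coordinates on $\sigma$. Choose $b$ in the relative interior of $\tau$. Let $V$ be the linear span of $\tau-b$, and let $\|\cdot\|_\tau$ be the gauge of $\tau-b$ on $V$. It is sublinear and PL, but need not be symmetric. The map

$$\Psi(a,s)=v+a+(\|a\|_\tau+s)(b-v),\qquad (a,s)\in V\times\mathbb R_+,\tag{3}$$

restricts to a PL homeomorphism of $\{\|a\|_\tau+s\le1\}$ onto $\sigma$. It takes the part $s=0$ of this set onto $v*\partial\tau$.

The next lemma is a relative form of Dierker's theorem [11], and the argument is his.

**Lemma 2.5** *Let $L_0\subset L$ be contractible polyhedra. Then $L\times[0,1]^k\searrow L_0\times\{0\}$ for all large $k$. The same holds with $\Delta^k$ in place of $[0,1]^k$.*

*Proof* The inclusion is a homotopy equivalence of simply connected polyhedra, so its Whitehead torsion vanishes. By Whitehead's theorem ([18], [17, Appendix B]), one can pass from $L$ to $L_0$ by finitely many elementary collapses and their inverses, all leaving $L_0$ fixed.

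Suppose that $L\times[0,1]^k$ collapses to a PL copy of a term $Y$ of this sequence, with $L_0$ placed as $L_0\times\{0\}$. If the next step is a collapse, the same holds for the next term. If the next term is $Y\cup\sigma$, put $H=Y\cap\sigma$ and multiply by $[0,1]$. The product $Y\times[0,1]$ collapses to $(Y\times\{0\})\cup(H\times[0,1])$. This collapses further to the union of $Y\times\{0\}$ and the region under the graph of any PL function $H\to[0,1]$. By (3), one such union is a copy of $Y\cup\sigma$.

Induction gives the assertion for one $k$, and hence for all larger $k$. Finally, $\Delta^k$ and $[0,1]^k$ are PL homeomorphic by a map fixing $0$. □

**Definition 2.6** Let $G:W\to\mathbb R^q$ be PL. An elementary collapse of $\sigma=v*\tau\subset W$ is *descending* if $G$ is affine on $\sigma$ and $G(b)>G(v)$ for some $b\in\tau$. We write $W\searrow_G Y$ for a finite sequence of descending collapses. For $q=0$ this means $W\searrow Y$.

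By continuity, $b$ can be chosen in the relative interior of $\tau$.

**Lemma 2.7** *Let $W=Y\cup(c*L)$, where $c$ is a simplex and $Y,L$ are polyhedra. Suppose that $G$ is affine on $c*\ell$ for each simplex $\ell$ of some triangulation of $L$, and that some $b\in c$ satisfies $G(b)>G(y)$ for all $y\in L$. Then $W\searrow_G Y$ in each of the following cases:*

(i) *$Y\cap(c*L)=(\partial c*L)\cup(c*L_0)$ and $L\searrow L_0$;*

(ii) *$Y\cap(c*L)=\partial c*L$ and $L$ is collapsible.*

*Proof* Subdivide $L$ so that it collapses simplicially. An elementary collapse of $v*\ell$ in $L$ gives an elementary collapse of $v*(c*\ell)$ in $W$. It is descending because $b\in c*\ell$. This proves (i). In case (ii), these steps leave one simplex $v_0*c$ attached along $v_0*\partial c$, and its collapse is descending as well. □

For a polyhedron $A$, a PL function $\varphi\ge0$ on $A$ and a fixed $k$, put

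$$A[\varphi]=\{(a,u)\in A\times\mathbb R^k_+:\ |u|\le\varphi(a)\}.$$

We identify $A$ with $A\times\{0\}$ and extend any PL map $G:A\to\mathbb R^q$ by

$$G(a,u)=G(a)+|u|\mathbf 1.\tag{4}$$

**Lemma 2.8** *If $0\le\varphi_0\le\varphi_1$ are PL functions on $A$, then $A[\varphi_1]\searrow_G A[\varphi_0]$.*

*Proof* Let $k=1$. Triangulate $A$ so that $\varphi_0$, $\varphi_1$ and $G$ are affine on simplices. By changing one vertex value at a time, we may assume that $\varphi_0$ and $\varphi_1$ differ at a single vertex $a$. Put $v=(a,\varphi_0(a))$ and $b=(a,\varphi_1(a))$. The region between the graphs consists of the simplices $v*(b*\ell)$, where $\ell$ is empty or is the lift of a simplex in the link of $a$. Collapse them in order of decreasing dimension. Each collapse is descending, since $G(b)>G(v)$.

For general $k$, consider

$$W_r=\{(a,u)\in A[\varphi_1]:u_{r+1}+\dots+u_k\le\varphi_0(a)\}.$$

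Then $W_k=A[\varphi_1]$ and $W_0=A[\varphi_0]$. The case $k=1$, with base $W_r\cap\{u_r=0\}$ and variable $u_r$, gives $W_r\searrow_G W_{r-1}$. □

## 3 Main results

The argument has three parts. In the first subsection, we extend a Hadamard metric across a descending collapse so that the given functions stay convex. In the second, we obtain descending collapses from local contractibility conditions. In the third, we combine the two and prove the characterization.

### 3.1 Extension of Hadamard metrics

Let $(Y,d)$ be a Hadamard space and $P$ a finite partially ordered set. Let $Y_c$, $c\in P$, be nonempty closed convex subsets with $Y_c\subset Y_{c'}$ whenever $c\le c'$. For each chain $S\subset P$, put

$$Y_S=\bigcap_{c\in S}Y_c,\qquad Q_S=Y_S\times\mathbb R_+^S\subset Y\times\mathbb R^P,$$

with $Q_\emptyset=Y_\emptyset=Y$. Given $\delta>0$, equip $Y\times\mathbb R^P$ with the metric

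$$\big(d^2(y,y')+\delta^2\|t-t'\|_2^2\big)^{1/2}.$$

Let $\hat d$ be the induced length metric on $\hat Y=\bigcup_SQ_S$. Each $Q_S$ is convex in $Y\times\mathbb R^P$, so $\hat d$ agrees with the product metric on $Q_S$.

Cells indexed by chains in this way were used by Adiprasito and Funar [2] to metrize collapsible complexes. Our additional task is to control prescribed functions.

**Lemma 3.1** *$(\hat Y,\hat d)$ is a Hadamard space.*

*Proof* We use induction on the size of $P$. Let $c$ be maximal, and let $\hat Y'$ be the space associated with $P\setminus\{c\}$. Put

$$H=\{(y,t)\in\hat Y':\ y\in Y_c,\ t_{c'}=0\text{ unless }c'<c\}.$$

Consider the map that replaces $y$ by $P_{Y_c}y$ and sets $t_{c'}=0$ unless $c'<c$. It does not increase lengths, and it fixes $H$. It maps $\hat Y'$ into $H$, because $t_{c'}>0$ for some $c'<c$ forces $y\in Y_{c'}\subset Y_c$. Thus $H$ is a nonexpansive retract of $\hat Y'$, and so it is closed and convex. The space $\hat Y$ is obtained by gluing $H\times\mathbb R_+$ to $\hat Y'$ along $H$, and Reshetnyak's theorem applies. □

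**Lemma 3.2** *Let $g:\hat Y\to\mathbb R$, let $z=(y,t)\in\hat Y$, and let $S$ be the support of $t$. Suppose that*

(i) *$g$ is convex on $Q_S$, and $g(\cdot,t)$ is $\lambda$-Lipschitz on $Y_S$;*

(ii) *$g(y',t'+\nu)\ge g(y',t')+\mu|\nu|$ whenever $t',\nu\ge0$ and $(y',t'+\nu)\in\hat Y$.*

*If $3\lambda\delta\le\mu$, then $g$ satisfies the midpoint test at $z$.*

*Proof* Let $\gamma$ be a unit speed geodesic with $\gamma(0)=z$, and let $\rho$ be small. The coordinates $t_c$, $c\in S$, are positive along $\gamma|_{[-\rho,\rho]}$. They are also affine there. Otherwise, replacing them by the affine functions with the same end values would give a path in $\hat Y$ of smaller energy.

Write $z^\pm=\gamma(\pm\rho)=(y^\pm,t^\pm+\nu^\pm)$, where $t^\pm$ is supported on $S$ and $\nu^\pm$ off $S$. Then $t^++t^-=2t$. Put

$$\bar z^\pm=(y^\pm,t^\pm)\in Q_S,\qquad n_\pm=\delta\|\nu^\pm\|_2,\qquad n^2=n_+^2+n_-^2.$$

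There are finitely many sets $Q_{S'}$ and they are closed. So, for small $\rho$, any one of them that contains $z^\pm$ also contains $z$. It then contains $\bar z^\pm$ and the midpoint $w^\pm$ of $z$ and $\bar z^\pm$. Computing in this product, we get

$$\hat d^2(z,\bar z^\pm)=\rho^2-n_\pm^2,\qquad
\hat d(z^\pm,w^\pm)=\tfrac12\sqrt{\rho^2+3n_\pm^2}\le\frac\rho2+\frac{3n_\pm^2}{4\rho}.$$

Let $l=\hat d(\bar z^+,\bar z^-)$, so that $l\le2\rho$. Since $\hat d(w^+,w^-)\le l/2$, the triangle inequality gives

$$2\rho=\hat d(z^+,z^-)\le\rho+\frac{3n^2}{4\rho}+\frac l2.$$

By (1), the midpoint $m$ of $\bar z^+$ and $\bar z^-$ therefore satisfies

$$\hat d^2(m,z)\le\rho^2-\frac{l^2}4=\Big(\rho-\frac l2\Big)\Big(\rho+\frac l2\Big)\le\frac32n^2.$$

The point $m$ lies in $Q_S$ and has second component $t$. Using (ii) and then (i), we obtain

$$
\begin{aligned}
g(z^+)+g(z^-)&\ge g(\bar z^+)+g(\bar z^-)+\frac{\mu n}{\delta}
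\ \ge\ 2g(m)+\frac{\mu n}\delta\\
&\ge2g(z)+\Big(\frac\mu\delta-\sqrt6\,\lambda\Big)n\ \ge\ 2g(z).\qquad\square
\end{aligned}
$$

Call a Hadamard metric on a polyhedron *polyhedral* if every simplex of some triangulation, with the restricted metric, is affinely isometric to a Euclidean simplex. Such a metric induces the usual topology. These simplices are convex, and all PL functions are Lipschitz.

**Proposition 3.3** *Let $Y$ carry a polyhedral Hadamard metric. Let $\sigma=v*\tau$ satisfy $Y\cap\sigma=v*\partial\tau$, and let $b$ be a relative interior point of $\tau$. Suppose that finitely many PL functions $f\ge0$ and subpolyhedra $C$ are given on $Y\cup\sigma$, with each $f|_Y$ and each $C\cap Y$ convex. Assume that*

(i) *each $f$ either vanishes on $\sigma$, or is affine on $\sigma$ with $f(b)>f(v)$;*

(ii) *each $C$ satisfies either $\sigma\subset C$ or $C\subset Y$.*

*Then the metric extends to a polyhedral Hadamard metric on $Y\cup\sigma$ for which all these functions and sets are convex.*

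*Proof* We use the coordinates (3) and identify $H=\tau-b\subset V$ with $v*\partial\tau$ through $\Psi(\cdot,0)$.

*Step 1. Coordinates given by a resolvent.* Choose nonconstant affine functions $l_1,\dots,l_r$ on $V$ whose zero sets include the hyperplanes bounding $H$. Choose enough of them that each closed face of the resulting arrangement lying in $H$ is mapped affinely into a Euclidean simplex of $Y$. For $\varepsilon>0$, put $\psi=\varepsilon\sum_j|l_j|$.

On the relative interior of a face $c$, the subdifferential $\partial\psi$ is a fixed zonotope $c^*$. Denote its center by $e_c$. The nonempty faces of $c^*$ are the sets $(c')^*$ with $c'\supset c$, and this correspondence is bijective and reverses inclusion [20, Section 7.3]. By barycentric subdivision, each element of $\partial\psi(y)$ is uniquely a convex combination, with positive weights, of the points $e_c$ along a chain of faces containing $y$.

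Let $\hat V$ be the set of pairs $(y,t)$, with $y\in V$ and $t\ge0$, such that the support of $t$ is a possibly empty chain of faces containing $y$. Define

$$h(y,t)=\Big(y+\sum_ct_ce_c,\ |t|\Big).$$

Then $h:\hat V\to V\times\mathbb R_+$ is a bijection. Indeed, for $s>0$ there is exactly one $y$ with $(a-y)/s\in\partial\psi(y)$, namely $y=(\mathrm{Id}+s\,\partial\psi)^{-1}a$. The equation $h(y,t)=(a,s)$ forces this choice of $y$, and the preceding paragraph then gives a unique $t$.

Let $\chi$ be the composition of $h$ with $(a,s)\mapsto\|a\|_\tau+s-1$. If $f$ is of the second kind in (i), then on $\{\|a\|_\tau+s\le 1\}$ we have

$$f(\Psi(a,s))=f(v)+l_f(a)+w_f(\|a\|_\tau+s),\tag{5}$$

where $l_f$ is linear and $w_f=f(b)-f(v)>0$. The right side is convex on all of $V\times\mathbb R_+$. Let $g_f$ be its composition with $h$.

Fix $\varepsilon$ so small that $\|-e_c\|_\tau\le\frac12$ and $|l_f(e_c)|\le w_f/4$ for all $c$ and all these $f$. Increasing $t$ by $\nu\ge0$ then increases $\chi$ by at least $|\nu|/2$ and $g_f$ by at least $w_f|\nu|/4$. In particular, $\chi(y,t)\le0$ implies $\chi(y,0)\le0$, that is, $y\in H$.

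*Step 2. The metric.* Let $P$ be the set of faces that meet $H$, ordered by inclusion, and put $Y_c=c\cap H$. Each $Y_c$ is a face of the arrangement lying in $H$. It is therefore convex in $Y$, and its geodesics are affine. Form $\hat Y$ as in Lemma 3.1. Its part $\hat H$ over $H$ coincides with the part of $\hat V$ over $H$. Put

$$Y^+=Y\cup\{z\in\hat H:\chi(z)\le0\}.$$

The map equal to the identity on $Y$ and to $\Psi\circ h$ on the second set is a PL homeomorphism of $Y^+$ onto $Y\cup\sigma$.

Extend $\chi$ by $0$, and $g_f$ by $f$, on $Y\setminus H$. The functions $\max(\chi,0)$ and $g_f$ are then continuous on $\hat Y$. For $S\ne\emptyset$, both $\chi$ and $g_f$ are convex on $Q_S$, since $h$ is affine there. They are Lipschitz in $y$, with constants independent of $t$ and $\delta$. On $Q_\emptyset=Y$, the function $g_f$ is convex and Lipschitz by hypothesis.

Choose $\delta$ so small that Lemma 3.2 applies in all these cases. Then every $g_f$ is convex on $\hat Y$, and $\chi$ satisfies the midpoint test wherever $t\ne0$.

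Since $\chi>0$ only at points with $t\neq 0$, the function $\max(\chi,0)$ satisfies the test where it is positive. It does so trivially where it vanishes. Thus it is convex, and its zero set $Y^+$ is closed and convex in $\hat Y$. Moreover, $Y^+$ is the union of $Y$ and finitely many Euclidean convex polytopes.

We transfer the metric of $Y^+$ to $Y\cup\sigma$. This gives a polyhedral Hadamard metric in which $Y$ is isometrically embedded, and hence convex. By (5), the functions of the second kind are convex.

*Step 3. The remaining data.* Let $g\ge0$ be a continuous convex function on $Y$ that vanishes on $H$, and extend it by $0$ on $\sigma$. The midpoint test is trivial where $g=0$. Every other point has a neighborhood contained in $Y$. So the extension is convex.

This covers the functions that vanish on $\sigma$. Applied to $g=d(\cdot,C\cap Y)$, it covers the sets $C\supset\sigma$. The sets $C\subset Y$ remain convex because $Y$ is convex. □

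### 3.2 Construction of descending collapses

Throughout this subsection, $A$ is a polyhedron, $B\subset A$ is a possibly empty subpolyhedron, and $G:A\to[0,M]^q$ is PL, with $q\ge1$. We shall sweep the cube in the direction $-\mathbf 1$, in the manner of cylinderwise collapsing [19]. We first prepare the triangulations.

**Lemma 3.4** *There are triangulations $K$ of $A$ and $T$ of $[0,M]^q$ such that $B$ is a subcomplex and $G$ is simplicial, and there are subcomplexes $T_0\subset\dots\subset T_n=T$, each with a distinguished subcomplex called its roof, with the following properties.*

(i) *$T_0=\{z:\min_jz_j=0\}$, and $T_0$ is its own roof.*

(ii) *For $r\ge1$, there are a vertex $b_r^-$ in the roof of $T_{r-1}$ and a new vertex $b_r=b_r^-+\kappa_r\mathbf 1$, with $\kappa_r>0$. The simplices of $T_r$ not in $T_{r-1}$ are $b_r*\beta$ and $b_r*b_r^-*\beta$, where $\beta$ is empty or lies in the link of $b_r^-$ in that roof. The new roof is obtained by replacing $b_r^-$ with $b_r$.*

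*Proof* Triangulate $(A,B)$ so that $G$ is affine on simplices. Choose finitely many hyperplanes, including those bounding the cube, such that the image of each simplex is an intersection of closed half-spaces bounded by them.

Each point of the cube is uniquely $\zeta+s\mathbf 1$ with $\zeta\in T_0$ and $0\le s\le\theta(\zeta):=M-\max_j\zeta_j$. Each chosen hyperplane that is not parallel to $\mathbf 1$ is the graph of a PL function of $\zeta$. Triangulate $T_0$ so that, on each simplex, these functions together with $0$ and $\theta$ are affine and pairwise comparable. Require also that each simplex lie on one side of each chosen hyperplane parallel to $\mathbf 1$.

Truncate the functions to $[0,\theta]$ and sort them pointwise. This gives an increasing sequence of functions from $0$ to $\theta$, all affine on simplices. Pass from each to the next by raising one vertex value at a time. The regions below the successive graphs are complexes $T_r$ satisfying (i) and (ii), with the graphs as roofs.

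Each simplex of $T$ lies on one side of every chosen hyperplane. Hence $G(\sigma)$ is a subcomplex of $T$ for each simplex $\sigma$ of $A$. It follows that the cells $\sigma\cap G^{-1}(\alpha)$, $\alpha\in T$, form a cell complex whose vertices are mapped to vertices of $T$. Triangulating it without new vertices [17, Chapter 2] gives $K$. □

Put $A_0=\{a\in A:\min_jG_j(a)=0\}$. For a subpolyhedron $E\subset A$ and $a\in E$, define

$$\Lambda_a(E)=\{\xi\in\operatorname{Tan}_aE:\ G'(a;\xi)=-\mathbf 1\}.$$

**Proposition 3.5** *Suppose that $\Lambda_a(A)$ is contractible for all $a\in A\setminus A_0$, and that $\Lambda_a(B)$ is contractible for all $a\in B\setminus A_0$. Then, for all large $k$ and with $G$ extended by (4),*

$$A[M-\max\nolimits_jG_j]\ \searrow_G\ A_0\cup B.$$

*Proof* Use Lemma 3.4 and put $K_r=G^{-1}(T_r)$. Each simplex of $K_r$ not in $K_{r-1}$ is uniquely of the form $c*\ell$, where $G(c)$ is a roof simplex $b_r*\beta$, and $\ell$ is empty or is mapped to $b_r^-$. For each such $c$, let $L_c$ be the complex formed by these $\ell$. If $c\subset B$, let $L_c^B$ consist of those $\ell$ with $c*\ell\subset B$.

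We first show that these complexes are contractible. Let $a$ be a relative interior point of $c$, so that $a\notin A_0$. A vector $\xi\in\operatorname{Tan}_aA$ has barycentric coefficients $\xi_v$. They sum to zero, are supported on a simplex containing $c$, and are nonnegative at vertices outside $c$.

We have $-\mathbf 1=(b_r^--b_r)/\kappa_r$, and barycentric coordinates in $T$ are unique. So, if $\xi\in\Lambda_a(A)$, its coefficients at the vertices over $b_r^-$ sum to $1/\kappa_r$. Hence

$$y(\xi)=\kappa_r\sum_{G(v)=b_r^-}\xi_v\,v$$

defines a continuous map $\Lambda_a(A)\to L_c$. If $v_0$ is a vertex of $c$ over $b_r$, then $y\mapsto(y-v_0)/\kappa_r$ is a right inverse.

The vectors $\xi$ and $(y(\xi)-v_0)/\kappa_r$ are tangent to a common simplex, so the segment between them lies in $\Lambda_a(A)$. Therefore $L_c$ is homotopy equivalent to $\Lambda_a(A)$. Likewise $L_c^B$ is homotopy equivalent to $\Lambda_a(B)$ when $c\subset B$.

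Fix $\eta>0$ smaller than every $\kappa_r$. By Lemma 2.5, for all large $k$ each $L_c\times\eta\Delta^k$ is collapsible, and it collapses to $L_c^B\times\{0\}$ when $c\subset B$.

Let $\varphi_r$ be the function on $K_r$ that is affine on simplices, equals $0$ at the vertices mapped to the roof of $T_r$, and equals $\eta$ at the other vertices. Every vertex of $T$ outside the last roof is some $b_r^-$. Hence $\varphi_n\le M-\max_jG_j$ at the vertices, and by concavity on each simplex. Lemma 2.8 gives

$$A[M-\max\nolimits_jG_j]\searrow_GK_n[\varphi_n].$$

Since $K_0[\varphi_0]=A_0$, it remains to prove that

$$K_r[\varphi_r]\cup B\ \searrow_G\ K_{r-1}[\varphi_r]\cup B\ \searrow_G\ K_{r-1}[\varphi_{r-1}]\cup B.$$

The second collapse is given by Lemma 2.8, because $\varphi_{r-1}\le\varphi_r$ on $K_{r-1}$ and only points with $u\ne0$ are removed.

For the first, take the simplices $c$ in order of decreasing dimension. The part of $K_r[\varphi_r]$ over $c*L_c$ is the join $c*(L_c\times\eta\Delta^k)$. On $L_c\times\eta\Delta^k$ we have $G\le b_r^-+\eta\mathbf 1<b_r=G(v_0)$.

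When the turn of $c$ comes, this join is attached to the rest along $\partial c*(L_c\times\eta\Delta^k)$, together with $c*L_c^B$ if $c\subset B$. Lemma 2.7 gives the required descending collapse, by case (i) if $c\subset B$ and by case (ii) otherwise. □

### 3.3 The characterization

We can now prove the main result of the paper.

**Theorem 3.6** *Consider a consistent problem of one of the following kinds:*

(a) *the domain, the constraint sets and the objectives are semialgebraic, and $p\le1$;*

(b) *the domain and the constraint sets are polyhedra, the objectives are PL, and $p$ is arbitrary.*

*Then the following statements are equivalent.*

(i) *Some slack extension of the problem is Hadamard convex.*

(ii) *The domain and all intersections of constraint sets are contractible, and the problem has no spurious critical point.*

*In case (b), the metric in (i) can be chosen polyhedral.*

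*Proof* Assume (i). Each $\tilde Z_I$ is nonempty and convex, and $Z_I$ is a retract of it. So $Z_I$ is contractible.

Let $x$, $I$ and $J$ be as in Definition 2.3, put $D=D_{I,J}(x)$, and define

$$\tilde D=\{z\in\tilde Z_I:\tilde f_j(z)<f_j(x)\text{ for }j\in J\}.$$

This set is convex, $D\times\{0\}\subset\tilde D$, and $\pi(\tilde D)\subset D$. It contains the geodesic from $(x,0)$ to a solution, apart from the initial point. Thus $x\in\overline D$.

Given a neighborhood $U$ of $x$, choose an open ball $O$ about $(x,0)$ with $\pi(O)\subset U$, and put $V=\{z:(z,0)\in O\}$. The inclusion $V\cap D\to U\cap D$ factors through the nonempty convex set $O\cap\tilde D$. Hence $D$ is contractible at $x$, and (ii) holds.

Now assume (ii). Both statements are invariant under homeomorphisms of $X$, so Theorem 2.4 reduces case (a) to case (b).

For each $j\le p$, introduce one slack variable $s_j$ of type $\{j\}$. For each $J\subset[N]$, introduce a further block $u_J$ of $k_J$ variables of type $J$. Put

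$$W_J=\tilde Z_{[N]\setminus J},\qquad A_J=W_J\cap\{u_J=0\},\qquad B_J=\bigcup_{j\in J}W_{J\setminus\{j\}},$$

except that $B_\emptyset$ denotes one point of $A_\emptyset$. Thus $W_J$ consists of the points of $\tilde X$ with $x\in Z_{[N]\setminus J}$ at which all variables whose type is not contained in $J$ vanish. We have

$$B_J\subset A_J,\qquad W_J\cap W_{J'}=W_{J\cap J'},\qquad W_{[N]}=\tilde X.$$

Let $J^o=J\cap[p]$ and $G_J=(\tilde f_j)_{j\in J^o}$. The pair $(A_J,B_J)$ and the restriction of $G_J$ to it depend only on the numbers $k_{J'}$ with $J'\subsetneq J$. We claim that, whatever these numbers are,

$$W_J\searrow_{G_J}B_J\quad\text{for all large }k_J.\tag{6}$$

The $k_J$ can then be chosen in order of increasing size of $J$.

*Step 1. Proof of (6) when $J^o\ne\emptyset$.* We apply Proposition 3.5 with

$$A=A_J,\qquad G=G_J,\qquad B=\bigcup_{j\in J\setminus J^o}W_{J\setminus\{j\}}.$$

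Here $A[M-\max_jG_j]=W_J$ and $A_0\cup B=B_J$, so only the hypotheses need checking. Let $E$ be either $A_J$ or a set $W_{J'}$ with $J^o\subset J'\subsetneq J$. We show that $\Lambda_a(E)$ is contractible whenever $a=(x,u)\in E$ and $G(a)>0$.

In $E$, the point $x$ ranges over some $Z_I$. Certain slack variables are frozen at $0$, but none of the $s_j$ with $j\in J^o$ is. The set $\Lambda_a(E)$ consists of the pairs $(\xi,w)$ such that $\xi\in\operatorname{Tan}_xZ_I$, the vector $w$ is tangent at $u$ to the box of unfrozen variables, and

$$f_j'(x;\xi)+\sum_{r\in R_j}w_r=-1\qquad(j\in J^o).\tag{7}$$

The bounds $\tilde f_j\le M$ impose nothing further. Indeed, the objectives indexed by $J^o$ decrease, and the others remain zero.

Let $J_1$ be the set of $j\in J^o$ such that $u_r=0$ for all $r\in R_j$. For these indices, $f_j(x)>0$. The projection $(\xi,w)\mapsto\xi$ has convex fibers and maps $\Lambda_a(E)$ into

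$$\Gamma=\{\xi\in\operatorname{Tan}_xZ_I:\ f_j'(x;\xi)\le-1\text{ for }j\in J_1\}.$$

It has a continuous section over $\Gamma$, defined as follows. For variables other than the $s_j$, $j\in J^o$, put

$$w_r=-1-\sum_{j\in J^o}|f_j'(x;\xi)|\quad\text{if }u_r>0,\qquad w_r=0\quad\text{otherwise}.$$

Then solve (7) for the components belonging to the $s_j$. We check that these have admissible signs.

If $s_j=0$, then either $j\in J_1$ or another positive variable enters $\tilde f_j$. In both cases the component is nonnegative. If $s_j=M$, then $f_j(x)=0$ and all other variables entering $\tilde f_j$ vanish. Since $f_j'(x;\xi)\ge0$, the component is negative.

Consequently $\Lambda_a(E)$ is homotopy equivalent to $\Gamma$. If $J_1=\emptyset$, then $\Gamma$ is a cone containing its vertex. Otherwise, radial scaling shows that $\Gamma$ is a deformation retract of the cone (2) for $I$ and $J_1$, which is contractible by (ii). In both cases $\Lambda_a(E)$ is contractible.

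This verifies the hypothesis on $A$. For $a\in B\setminus A_0$, the set $\Lambda_a(B)$ is the union of the sets $\Lambda_a(W_{J\setminus\{j\}})$ over those $j\in J\setminus J^o$ for which $a\in W_{J\setminus\{j\}}$. These are finite unions of closed convex polyhedral sets, and all their intersections have the form $\Lambda_a(W_{J'})$ just considered. So $\Lambda_a(B)$ is contractible as well.

*Step 2. If $I\supset[p]$, then $Z_I$ is contractible.* Put $X'=Z_{I\setminus[p]}$, which is contractible by (ii). Consider the problem on $X'$ with the same objectives and no constraint sets. It is consistent and has no spurious critical point.

Apply Step 1 to this problem with $k_\emptyset=0$. Removing the sets $W_J$ in order of decreasing size of $J$, we find that a slack extension of $X'$ collapses to $X'\cap Z_{[p]}=Z_I$. Hence $Z_I$ is homotopy equivalent to $X'$.

*Step 3. Proof of (6) when $J^o=\emptyset$.* No variable whose type is contained in $J$ enters an objective. Thus $W_J=A_J\times[0,M]^{k_J}$. Moreover, $A_J$ and all $W_{J'}$ with $J'\subset J$ are products of a cube with some $Z_I$, where $I\supset[p]$. They are contractible by Step 2, and therefore so is $B_J$. Lemma 2.5 gives (6).

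*Step 4. The metric.* Start from the point $B_\emptyset$ and add the sets $W_J$ in order of increasing size of $J$. Each meets the part already built exactly in $B_J$. Reversing (6), we add it one simplex $\sigma$ at a time, and we check the hypotheses of Proposition 3.3 at each step.

- If $i\notin J$, then $\sigma\subset\tilde Z_i$. So the $i$th objective vanishes on $\sigma$, or the $i$th constraint set contains $\sigma$.
- If $i\in J^o$, then $\tilde f_i$ is affine on $\sigma$ and $\tilde f_i(b)>\tilde f_i(v)$, with the same $b$ for all these $i$.
- If $i\in J\setminus J^o$, then $\tilde Z_i\cap\sigma\subset B_J$, which lies in the part already built.

Thus Proposition 3.3 applies at every step. After finitely many steps we obtain a polyhedral Hadamard metric on $\tilde X$ for which all the $\tilde f_i$ and $\tilde Z_i$ are convex. □

**Remark 1** The implication from (i) to (ii) holds for every consistent problem with continuous data. The restriction $p\le1$ in (a) comes from Theorem 2.4, since several semialgebraic functions cannot in general be made PL simultaneously. We do not know whether (ii) implies (i) for two or more semialgebraic objectives.

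**Corollary 3.7** *Let $f$ be a continuous semialgebraic function on a nonempty compact semialgebraic set $X\subset\mathbb R^2$. Then $f$ is convex for some Hadamard metric inducing the topology of $X$ if and only if $X$ is contractible and $f-\min f$ has no spurious critical point.*

*Proof* Necessity follows from Theorem 3.6. For sufficiency, normalize $f$ and triangulate by Theorem 2.4. Apply Proposition 3.5 with $A=X$, $G=f$ and $B=\emptyset$. Its hypothesis holds because $\{f'(a;\cdot)=-1\}$ is a deformation retract of $\{f'(a;\cdot)<0\}$. The complexes $L_c$ in its proof are contractible and have dimension at most one. So they are collapsible, and $k=0$ suffices. Thus $X\searrow_fZ_1$.

The complex $Z_1$ is contractible and embeds in the plane, so each edge lies in at most two triangles. As long as triangles remain, some edge lies in exactly one, since otherwise their sum would be a nonzero 2-cycle modulo 2. Hence $Z_1$ collapses to a tree, and then to a point. Now apply Proposition 3.3 repeatedly. □

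## 4 Application

In this section, we apply Theorem 3.6 to polynomial optimization and to the zero point problem. For smooth objectives, the criterion follows from a familiar first order condition.

**Corollary 4.1** *Let $f$ be a polynomial on a nonempty compact convex semialgebraic set $X$. Suppose that every $x\in X$ with $\langle\nabla f(x),z-x\rangle\ge0$ for all $z\in X$ is a global minimizer. Then some slack extension of the problem with objective $f-\min_X f$ is Hadamard convex.*

*Proof* Let $x$ not be a minimizer, and let $U$ be a convex neighborhood of $x$ in $X$. By hypothesis there is $z\in U$ such that $f$ has negative derivative along the whole segment from $x$ to $z$. The same holds along the segment from $x'$ to $z$ for all $x'$ near $x$. These segments contract the part of $\{f<f(x)\}$ near $x$ to $z$, within $U\cap\{f<f(x)\}$. So there is no spurious critical point. □

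We use monotone operators and the range condition in the sense of [12, 15]. The subdifferential of a proper, convex and lower semicontinuous function on a Hadamard space is such an operator, and its zeros are the minimizers [14]. Its resolvent is the proximal mapping [15]. Conversely, the zero set of a monotone operator with the range condition is the fixed point set of its nonexpansive resolvent [15], and is therefore closed and convex. Applying these facts to indicator functions, we obtain the following from Theorem 3.6 with $p=0$.

**Corollary 4.2** *Let $Z_1,\dots,Z_N$ be closed semialgebraic subsets of a compact semialgebraic set $X$, with a common point. The following statements are equivalent.*

(i) *For some slack extension and some Hadamard metric inducing its topology, every $\tilde Z_i$ is the zero set of a monotone operator satisfying the range condition.*

(ii) *$X$ and all intersections of the sets $Z_i$ are contractible.*

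The algorithm of [12] now applies to every problem that satisfies our criterion.

**Corollary 4.3** *Let a problem satisfy the hypotheses and statement (ii) of Theorem 3.6, and take an extension $\tilde X$ and a metric as in (i). Let $J_i$ be the proximal mapping of $\tilde f_i$ for $i\le p$, and the projection onto $\tilde Z_i$ for $i>p$. For $w,x_1\in\tilde X$, define*

$$
\begin{cases}
y_n=\frac12x_n\oplus\frac12\,J_N\circ\dots\circ J_1x_n,\\[2pt]
x_{n+1}=\frac1{n+1}w\oplus\frac n{n+1}y_n,
\end{cases}
$$

*where $\oplus$ denotes geodesic convex combination. Then $\pi(x_n)$ converges to a solution of the original problem.*

*Proof* Apply [12, Proposition 3.2] to the corresponding subdifferentials, with the identity as the nonexpansive mapping and the constant $w$ as the contraction. It shows that $x_n$ converges to a point of $\tilde Z_{[N]}$. The map $\pi$ is continuous and sends this set to $Z_{[N]}$. □

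The metric is built from a triangulation of all the data. These corollaries therefore describe the scope of the Hadamard space method, and make no claim about its computational cost.

## 5 Examples

In this section, we show by two examples that Theorem 3.6 fails if the metric is required to be Riemannian, or if slack variables are forbidden.

**Example 5.1** Let $X=[-1,1]^2$ and $f(x_1,x_2)=x_1^2x_2^2$. We have $\langle\nabla f(x),-x\rangle=-4f(x)$, so the proof of Corollary 4.1 shows that there is no spurious critical point. By Corollary 3.7, $f$ is convex for a Hadamard metric on the square itself.

The minimizers form a cross, and in every slack extension they form the product of this cross with a cube. That product is not a manifold with boundary, since its local homology at the center has rank three. On the other hand, a closed convex subset of a Hadamard manifold is a topological manifold with boundary [8]. So is a finite-dimensional compact convex subset of a normed space. Hence no homeomorphism turns any slack extension into a convex problem on a convex subset of a Hadamard manifold or of a normed space.

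**Example 5.2** Let $H\subset\mathbb R^3$ be Bing's house with two rooms [5], a contractible two-dimensional polyhedron without free edges. Triangulate a large cube containing $H$ in its interior so that $H$ is a full subcomplex. Let $f$ be affine on simplices, with value $0$ at the vertices of $H$ and $1$ at all other vertices. Put $X=\{f\le\frac12\}$. This is a regular neighborhood of $H$, so it is contractible.

If $x\in X$ and $f(x)>0$, the simplex containing $x$ in its relative interior has a tangent vector $e$ with $f'(x;e)<0$. Since

$$f'(x;\xi+te)=f'(x;\xi)+tf'(x;e)\qquad(t\ge0),$$

the cone (2) is star-shaped about $e$. Thus there is no spurious critical point, and some slack extension is Hadamard convex.

The problem itself is not Hadamard convex. If it were, its solution set $H$ would be a compact Hadamard space. Fix $o\in H$ and a point $x\in H$ farthest from $o$. Then $H\setminus\{x\}$ contracts to $o$ along geodesics, so the local homology of $H$ at $x$ vanishes. But the link of $x$ is a nonempty graph in which every vertex has degree at least two. It contains a cycle, which is a contradiction.
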